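# A SHORT PROOF OF THE RATE OF MINIMUM DISTANCE REGRESSION-TYPE ESTIMATES UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roussas and Yatracos (1996) showed that a minimum distance estimate of a $q$-smooth regression-type function on $[0,1]^d$ has $L_1$-rate $n^{-q/(2q+d)}$ under $\varphi$-mixing. A short proof is given here, for the same estimate and under the same assumptions. It rests on the observation that stationarity turns their condition on the design points into a lower bound for the marginal law of one design point. Local polynomial approximation, conditioning on the design, and blocking are then unnecessary. The proof also gives an exponential probability bound for every sample size.

*Key words and phrases*: Entropy, minimum distance estimate, $\varphi$-mixing, random design, rate of convergence, regression-type function.

## 1. Introduction

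Consider a strictly stationary sequence of pairs $(X_i,Y_i)$, $i\ge1$, with design points $X_i$ in $\mathcal X=[0,1]^d$ and real responses $Y_i$. In a forecasting problem, for example, $X_i$ lists the latest $d$ values of a time series and $Y_i$ is the next one. Suppose that, given $X_i=x$, the response has probability density function (p.d.f.) $f(\cdot\mid x,\theta(x))$ with respect to a $\sigma$-finite measure $\mu_x$. The function $f$ is known, and the smooth function $\theta$ is to be estimated. The value $\theta(x)$ may be a mean, a quantile, or another parameter of the conditional law.

Minimum distance estimates with rates governed by entropy were constructed by Yatracos (1985). They were adapted to the present problem, for conditionally independent responses, in Yatracos (1989*a*, 1992). Theorem 3.1 of Roussas and Yatracos (1996), a paper referred to below as RY, states that the $L_1$-rate $n^{-q/(2q+d)}$ persists under $\varphi$-mixing. For related work, see Nicoleris and Yatracos (1997), Roussas and Yatracos (1997), and Yatracos (2004).

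The purpose of this note is to simplify the proof of that theorem. The proof in RY, which is the only one known to me, controls the error at the design points and then transfers the bound to all of $\mathcal X$. The transfer uses a partition into cubes, two rounds of Taylor expansion, and an interpolation inequality to absorb the errors in the derivatives. The random term is treated conditionally on the design, through a quoted blocking inequality whose block length must be balanced against the entropy.

None of these steps is used here. Taking expectations in the design condition shows that the law $Q$ of $X_1$ dominates a multiple of Lebesgue measure. It is therefore enough to bound the error in $L_1(Q)$. Up to constants, this error is the total variation distance between two laws of the pair $(X_1,Y_1)$, and it is controlled by the triangle inequality and one union bound. Smoothness serves only to count the candidate functions.

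The comparison argument in Section 3 is that of Yatracos (1985); see also Devroye and Lugosi (2001). Its closest earlier form is Theorem 6.1 of Li, Neykov and Balakrishnan (2021), who analyze the same selection rule through joint laws, for independent pairs and a loss weighted by the design density. The probability inequality in Lemma 2.1 is also known, up to constants; see Rio (2000), Samson (2000), and Kontorovich and Ramanan (2008). The contribution of this note is the reduction, by Lemma 2.2, of the theorem of RY to these two elementary arguments. Both are proved in full. The only result quoted is the classical entropy bound (2.2), on which the statement in RY already relies.

Section 2 contains the assumptions and two lemmas. The theorem and its corollary on derivatives are stated and proved in Section 3, and the lemmas are proved in the Appendix. Logarithms are natural.

## 2. Definitions, assumptions, and two lemmas

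Let $U_1,U_2,\dots$ be random vectors, and write $\mathcal F_i^j$ for the $\sigma$-field generated by $U_i,\dots,U_j$.

**Definition 2.1.** The $\varphi$-mixing coefficients of $\{U_i\}$ are
$$\varphi(m)=\sup\{|P(B\mid A)-P(B)|:\ A\in\mathcal F_1^j,\ P(A)>0,\ B\in\mathcal F_{j+m}^\infty,\ j\ge1\},\qquad m\ge1.$$

**Lemma 2.1.** *Suppose that $\sum_{m\ge1}\varphi(m)\le\varphi^*<\infty$, and put $\Phi=2+4\varphi^*$. For every measurable $h$ with $|h|\le1$, every $n\ge1$ and every $t>0$,*
$$P\left(\left|\frac1n\sum_{i=1}^n\,[h(U_i)-\mathcal Eh(U_i)]\right|>t\right)\le2\exp\left(-\frac{nt^2}{2\Phi^2}\right).\tag{2.1}$$

For a multi-index $s=(s_1,\dots,s_d)$, let $[s]=s_1+\dots+s_d$, and let $g^{(s)}$ be the corresponding partial derivative of $g$. Put $\|g\|=\int_{\mathcal X}|g(x)|\,dx$.

**Definition 2.2.** Fix an integer $p\ge0$ and constants $0<\alpha\le1$ and $L,M>0$, and let $q=p+\alpha$. The class $\Theta=\Theta_{q,d}$ consists of the $p$ times continuously differentiable functions $\theta$ on $\mathcal X$ with $|\theta|\le M$ and
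$$|\theta^{(s)}(x)-\theta^{(s)}(z)|\le L|x-z|^\alpha,\qquad [s]=p,\quad x,z\in\mathcal X.$$

Let $N(a)$ be the least cardinality of a subset of $\Theta$ that is $a$-dense in $\Theta$ for the sup-norm. By Kolmogorov and Tikhomirov (1961), there is a constant $K$, depending only on $\Theta$, such that
$$\log N(a)\le Ka^{-d/q},\qquad 0<a\le1.\tag{2.2}$$

Write $P_{x,u}$ for the law with p.d.f. $f(\cdot\mid x,u)$. As is implicit in RY, $f$ is jointly measurable and $P_{x,u}$ depends measurably on $(x,u)$.

**Assumptions.**

**(A1)** Under $P_\theta$, $\theta\in\Theta$, the sequence $U_i=(X_i,Y_i)$ is strictly stationary with $\sum_{m\ge1}\varphi(m)\le\varphi^*<\infty$, and the law of $Y_1$ given $X_1=x$ is $P_{x,\theta(x)}$.

**(A2)** There are $C_1,C_2>0$ such that, for all $x\in\mathcal X$ and all parameter values $u,v$,
$$C_1|u-v|\le\int|f(y\mid x,u)-f(y\mid x,v)|\,\mu_x(dy)\le C_2|u-v|.$$

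**(A3)** There are $c,\lambda>0$ such that $P_\theta(G_n)\to1$ as $n\to\infty$, where
$$G_n=\left\{\#\{i\le n:|X_i-x|<n^{-\lambda}\}\ge cn^{1-\lambda d}\ \text{ for all }x\in\mathcal X\right\}.$$

*Remark 2.1.* These conditions follow from (A1)–(A3) of RY. As there, the constants do not depend on $\theta$. The law $Q$ of $X_1$ may depend on $\theta$, and the convergence in (A3) need not be uniform in $\theta$. Any $\lambda>0$ is allowed.

**Lemma 2.2.** *If the $X_i$ have a common law $Q$ and* (A3) *holds, then for every continuous $g\ge0$ on $\mathcal X$,*
$$\int g\,dQ\ge c\,2^{-d}\,\|g\|.\tag{2.3}$$

## 3. Statement and proof of the main results

We first recall the estimate. Put $a_n=n^{-q/(2q+d)}$, and let $\Theta_n=\{\theta_1,\dots,\theta_N\}\subset\Theta$ be $a_n$-dense in the sup-norm, with $N=N(a_n)$. Since $a_n^{-d/q}=na_n^2$, relation (2.2) gives
$$\log N\le Kna_n^2.\tag{3.1}$$
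For $1\le k<\ell\le N$ and $\eta\in\Theta_n$, set
$$A_{k\ell}(x)=\{y:f(y\mid x,\theta_k(x))>f(y\mid x,\theta_\ell(x))\},$$
$$S_{k\ell}(\eta)=\frac1n\sum_{i=1}^n\left[I_{A_{k\ell}(X_i)}(Y_i)-P_{X_i,\eta(X_i)}(A_{k\ell}(X_i))\right].\tag{3.2}$$
The minimum distance estimate $\hat\theta_n$ is any measurable minimizer over $\Theta_n$ of
$$D_n(\eta)=\max_{k<\ell}|S_{k\ell}(\eta)|,$$
an empty maximum being $0$. This is the estimate (3.3) of RY.

**Theorem 3.1.** *Under* (A1)–(A3), *for every $n\ge1$,*
$$\sup_{\theta\in\Theta}P_\theta\left(\|\hat\theta_n-\theta\|>C^*n^{-q/(2q+d)}\right)\le\exp\left(-n^{d/(2q+d)}\right),\tag{3.3}$$
*where $C^*=2^d\,(3C_2+4\Phi\sqrt{6K+2})/(cC_1)$ and $\Phi=2+4\varphi^*$. In particular, $\hat\theta_n$ is uniformly weakly consistent in the $L_1$-norm, with rate $a_n$.*

**Corollary 3.1.** *Under the same assumptions, there is a constant $C^{**}$ such that, for $1\le[s]\le p$ and every $n\ge1$,*
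$$\sup_{\theta\in\Theta}P_\theta\left(\|\hat\theta_n^{(s)}-\theta^{(s)}\|>C^{**}n^{-(q-[s])/(2q+d)}\right)\le\exp\left(-n^{d/(2q+d)}\right).$$

**Proof of Theorem 3.1.** Fix $\theta$, and choose $\theta^*\in\Theta_n$ with $\sup|\theta^*-\theta|\le a_n$. For $\eta,\zeta\in\Theta$, define
$$\pi_{k\ell}(\eta)=\int P_{x,\eta(x)}(A_{k\ell}(x))\,Q(dx),$$
$$\rho(\eta,\zeta)=\frac12\iint|f(y\mid x,\eta(x))-f(y\mid x,\zeta(x))|\,\mu_x(dy)\,Q(dx).$$
The positive and negative parts of a difference of two p.d.f.'s each integrate to half of its $L_1$-norm (Scheffé's identity). Applying this for each $x$ and integrating, we get
$$|\pi_{k\ell}(\eta)-\pi_{k\ell}(\zeta)|\le\rho(\eta,\zeta),\quad\text{with equality if }\{\eta,\zeta\}=\{\theta_k,\theta_\ell\}.\tag{3.4}$$

By (A1), $\mathcal ES_{k\ell}(\eta)=\pi_{k\ell}(\theta)-\pi_{k\ell}(\eta)$. Put
$$D(\eta)=\max_{k<\ell}|\pi_{k\ell}(\theta)-\pi_{k\ell}(\eta)|,\qquad \Delta=\max_{\eta\in\Theta_n}\max_{k<\ell}|S_{k\ell}(\eta)-\mathcal ES_{k\ell}(\eta)|.$$
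Then $|D_n-D|\le\Delta$ on $\Theta_n$. As $\hat\theta_n$ minimizes $D_n$, it follows that $D(\hat\theta_n)\le D(\theta^*)+2\Delta$. Both $\hat\theta_n$ and $\theta^*$ lie in $\Theta_n$, so the two parts of (3.4) yield
$$\rho(\hat\theta_n,\theta^*)\le D(\hat\theta_n)+D(\theta^*)\le2D(\theta^*)+2\Delta\le2\rho(\theta^*,\theta)+2\Delta.$$
Hence $\rho(\hat\theta_n,\theta)\le3\rho(\theta^*,\theta)+2\Delta$. For each outcome, apply Lemma 2.2 to the continuous function $|\hat\theta_n-\theta|$. Together with (A2), this gives
$$c\,2^{-d}C_1\|\hat\theta_n-\theta\|\le C_1\int|\hat\theta_n-\theta|\,dQ\le2\rho(\hat\theta_n,\theta)\le3C_2a_n+4\Delta.\tag{3.5}$$

Each of the at most $N^3/2$ quantities (3.2) has the form $n^{-1}\sum_ih(X_i,Y_i)$, with $h$ nonrandom and $|h|\le1$. By Lemma 2.1 and (3.1),
$$P_\theta\left(\Delta>\Phi\sqrt{6K+2}\;a_n\right)\le N^3e^{-(3K+1)na_n^2}\le e^{-na_n^2}.\tag{3.6}$$
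Since $na_n^2=n^{d/(2q+d)}$, relations (3.5) and (3.6) prove (3.3). □

**Proof of Corollary 3.1.** We follow RY, and include a proof of the inequality which they take from Yatracos (1989*b*). Here $C$ denotes constants depending only on $\Theta$.

Let $g=\hat\theta_n-\theta$, and divide $\mathcal X$ into cubes of side $b=1/\lceil n^{1/(2q+d)}\rceil$. On one such cube $R$, let $T$ be the Taylor polynomial of $g$ of degree $p$ at the center. By Definition 2.2,
$$|g-T|\le Cb^q\quad\text{and}\quad|g^{(s)}-T^{(s)}|\le Cb^{q-[s]}\quad\text{on }R.$$
The polynomials of degree at most $p$ form a finite-dimensional subspace of $L_1(\mathcal X)$, so differentiation is a bounded operator on it. After rescaling, this gives $\int_R|T^{(s)}|\le Cb^{-[s]}\int_R|T|$. Combining the three bounds and summing over the cubes, we obtain
$$\|g^{(s)}\|\le C\left(b^{q-[s]}+b^{-[s]}\|g\|\right).$$
When $\|g\|\le C^*a_n$, the right-hand side is at most a constant times $n^{-(q-[s])/(2q+d)}$. The result follows from (3.3). □

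*Remark 3.1.* In relation (3.11) of RY, the mixing inequality is applied conditionally on $(X_1,\dots,X_n)$. The centering and mixing properties required for that step are not part of (A1). For instance, if $Y_i=X_{i+1}$, the design determines $Y_1,\dots,Y_{n-1}$, and the summands need not be conditionally centered. The proof above uses only the law of a single pair and unconditional mixing, so it covers this case as well.

*Remark 3.2.* Assumption (A3) enters only through (2.3). If $X_1$ has a p.d.f. bounded below by $M_1>0$, then (2.3) is immediate with $M_1$ in place of $c\,2^{-d}$. Thus the verification of (A3) for such designs, which occupies the Appendix of RY, is not needed either.

## Appendix

**Proof of Lemma 2.1.** The proof combines a martingale decomposition, in the manner of Gordin (1969), with the argument of Hoeffding (1963) and Azuma (1967).

Let $\xi_i=h(U_i)-\mathcal Eh(U_i)$. Write $\mathcal E_j$ for conditional expectation given $\mathcal F_1^j$, with $\mathcal E_0=\mathcal E$, and put $\varphi(0)=1$. Then
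$$|\mathcal E_j\xi_i|\le2\varphi(i-j)\quad\text{a.s.},\qquad 0\le j\le i.\tag{A.1}$$
This is clear for $j=0$ and $j=i$. Otherwise, take $A\in\mathcal F_1^j$ with $P(A)>0$. The laws of $U_i$ under $P(\cdot\mid A)$ and under $P$ differ by at most $\varphi(i-j)$ on every Borel set. Hence $|\mathcal E(\xi_iI_A)|\le2\varphi(i-j)P(A)$, and (A.1) follows because $A$ is arbitrary.

Now set
$$V_j=\sum_{i=j}^n(\mathcal E_j\xi_i-\mathcal E_{j-1}\xi_i),\qquad j=1,\dots,n.$$
These are martingale differences, $\sum_jV_j=\sum_i\xi_i$ by telescoping, and $|V_j|\le2(1+\varphi^*)+2\varphi^*=\Phi$ by (A.1). For real $\tau$, convexity gives $e^{\tau V_j}\le\cosh(\tau\Phi)+(V_j/\Phi)\sinh(\tau\Phi)$, so that
$$\mathcal E_{j-1}e^{\tau V_j}\le\cosh(\tau\Phi)\le e^{\tau^2\Phi^2/2}.$$
By successive conditioning, $\mathcal E\exp(\tau\sum_i\xi_i)\le\exp(n\tau^2\Phi^2/2)$. Markov's inequality with $\tau=\pm t/\Phi^2$ yields (2.1). □

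**Proof of Lemma 2.2.** Put $r=n^{-\lambda}$. For every $x\in\mathcal X$,
$$n\,Q\{z:|z-x|<r\}=\mathcal E\,\#\{i\le n:|X_i-x|<r\}\ge c\,nr^dP_\theta(G_n).$$
Multiply by $g(x)/(nr^d)$ and integrate over $x\in\mathcal X$. A ball of radius $r$ has volume at most $(2r)^d$, so Fubini's theorem gives
$$c\,P_\theta(G_n)\,\|g\|\le r^{-d}\int\!\!\int_{\{x\in\mathcal X:\,|x-z|<r\}}g(x)\,dx\,Q(dz)\le2^d\left(\int g\,dQ+\omega(r)\right),$$
where $\omega$ is the modulus of continuity of $g$. Keep $g$ fixed and let $n\to\infty$. Then $P_\theta(G_n)\to1$ and $\omega(r)\to0$, which proves (2.3). □
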